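# Missing Input Spikes Can Destabilize Bayesian Computation in Winner-Take-All Circuits under Every Settling Local Plasticity Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-timing-dependent plasticity (STDP) performs Expectation Maximization in a stochastic winner-take-all circuit if each input variable is always represented by exactly one active neuron. When spikes can be missing, the weights that compute the exact posterior remain an equilibrium. We show that this equilibrium can be unstable, and that no rule in a broad local class repairs it.

The class consists of the smooth rules in which a synapse sees only its own input and the output spikes, and has a unique stable rest state when their statistics are fixed. Consider $K\ge3$ neurons that receive independent samples from a mixture of $K$ causes on at least $2K-1$ binary variables. For every positive probability of missing values we construct an open set of mixtures on which all these rules fail: for almost every mixture in the set, convergence to a state that computes the posterior has probability zero. The same holds for Poisson input at any rate if updates are affine in the presynaptic count.

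For the original rule and three equally likely, evenly and closely spaced causes, the critical probability of missing values is exactly $1/11$. One shared signal, the total number of input spikes, restores local stability.

## Author Summary

An influential theory holds that competing neurons learn the hidden causes of their input, with each synapse using only the spikes on its two sides. Real spike trains are irregular, so some evidence is usually absent when a neuron fires. The correct weights can still be written down, and the average weight change vanishes there. We prove that learning can nevertheless be repelled from them. Within the class of rules studied here this is unavoidable, because the requirement of finding the right weights also fixes the sign of a feedback loop in the circuit. A simple form of communication between synapses removes the instability.

## Introduction

Nessler, Pfeiffer, Buesing and Maass [1] showed that STDP and intrinsic plasticity fit a mixture model in a winner-take-all (WTA) circuit. They called this spike-based Expectation Maximization (SEM). Their convergence theorem requires exactly one active neuron in each input group.

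They discuss two relaxations without claiming a convergence proof. For missing values they calculate a common offset of the equilibrium weights, which cancels in the competition. For additive excitatory postsynaptic potentials (EPSPs) they expect EM-like behavior if the total rate of each group is independent of the value it encodes. Later work handles unnormalized input through homeostasis [2], feedforward normalization [3], or other forms of intrinsic plasticity [4]. These results show that additional mechanisms are sufficient. They leave open whether any is necessary when the input comes from the circuit's own generative model and the number of spikes says nothing about the cause.

We prove a necessity result in this favorable setting. For three or more causes, the guarantee of [1] cannot be extended to any positive probability of missing values, either for SEM or for any other settling local rule as defined below. The proof has two parts. First, stability under all these rules is constrained by one determinant that depends only on the input distribution. Second, we compute the sign of this determinant for similar causes and find that it can be negative.

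## Results

### Definition of the network and input model

The circuit has $K$ output neurons and $m$ input groups. Group $j$ consists of two neurons with activities $y_{j+}$ and $y_{j-}$. We also index the inputs by $i=1,\dots,2m$, and put $y_0=1$. An output spike comes from neuron $k$ with probability

$$q_k(\mathbf y)=\frac{e^{u_k}}{\sum_l e^{u_l}},\qquad u_k=\sum_{i\ge0}w_{ki}y_i .$$

We write $z_k=1$ for the neuron that fires and $z_l=0$ for the others. As in the convergence theorem of [1], the inputs at successive output spikes are independent, unbiased samples. The learning rates $\eta_t>0$ are deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**Sources.** A *source* consists of positive priors $\pi_1,\dots,\pi_K$ and parameters $\theta_{kj}\in(-1,1)$. It draws a cause $k$ from $\pi$ and, independently, i.i.d. spike counts $N_1,\dots,N_m$ with mean $s$. Each of the $N_j$ spikes independently goes to $y_{j+}$ with probability $(1+\theta_{kj})/2$, and otherwise to $y_{j-}$. We treat two codes.

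- In the *binary code*, $N_j\in\{0,1\}$, and a value is missing with probability $r=1-s\in(0,1)$. This corresponds to non-additive rectangular EPSPs. For this code we always assume $m\ge 2K-1$.
- In the *Poisson code*, $N_j$ is Poisson with any mean $s>0$, and $m\ge1$ is arbitrary. This corresponds to additive rectangular EPSPs.

Let $N=\sum_jN_j$ and $\bar N=ms$. The Fano factor $\phi=\operatorname{Var}N/\bar N$ equals $r$ in the binary code and $1$ in the Poisson code.

The mean inputs under cause $k$ are $\mu_{k,j\pm}=s(1\pm\theta_{kj})/2$, and

$$p(\mathbf y\mid k)=\rho(\mathbf y)\prod_{i\ge1}\mu_{ki}^{y_i},$$

where $\rho=r^{m-N}$ or $\rho=e^{-\bar N}/\prod_i y_i!$, respectively. Hence the *Bayesian weights* $w^*_{k0}=\log\pi_k$, $w^*_{ki}=\log\mu_{ki}$ make $q$ the exact posterior in both codes.

**The SEM rule.** The updates of [1], to be multiplied by $\eta_t$, are

$$\Delta w_{k0}=z_ke^{-w_{k0}}-1,\qquad \Delta w_{ki}=z_k(y_ie^{-w_{ki}}-1).\tag{1}$$

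For a fixed source define the firing statistics $S_{ki}(\mathbf w)=E[q_ky_i]$. Put

$$\Lambda_{k0}(S)=\log S_{k0},\qquad \Lambda_{ki}(S)=\log(S_{ki}/S_{k0}),\qquad \Psi=\Lambda\circ S .$$

The equilibria of the mean dynamics of Eq. (1) are the fixed points of $\Psi$, and $\mathbf w^*$ is one of them. The central quantity of this article is

$$\mathcal D(\pi,\theta)=\det\big(I-D\Psi(\mathbf w^*)\big).$$

We call an equilibrium *stable* if all eigenvalues of its Jacobian have negative real part, and *unstable* if one has positive real part.

### Local plasticity rules

A *local rule* keeps a state $\xi_i\in\mathbb R^{d_i}$ for each $i=0,\dots,2m$. This state determines the weights $(w_{1i},\dots,w_{Ki})=W_i(\xi_i)$. When neuron $k$ fires,

$$\xi_i\leftarrow\xi_i+\eta_t\big(A_{ik}(\xi_i)+y_iB_{ik}(\xi_i)\big).\tag{2}$$

The maps $W_i,A_{ik},B_{ik}$ are arbitrary $C^2$ functions. They may depend on $K$, $m$ and the code, but not on the source.

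In the binary code, the affine dependence on $y_i$ is no restriction. The definition allows hidden synaptic variables, different rules and time constants at different synapses, and communication among the synapses of one axon. It excludes information about other inputs, such as that carried by the membrane potential.

The mean drift of $\xi_i$ is $F_i(\xi_i,S)=\sum_k(S_{k0}A_{ik}+S_{ki}B_{ik})$. We call the rule *settling* if $F_i(\cdot,S)$ has exactly one zero, and this zero is stable, whenever $S$ is held at the values $S_{k0}=\pi_k$, $S_{ki}=\pi_k\mu_{ki}$ of some source. Thus a synapse has a well-defined rest state under a stationary pairing protocol. SEM is settling, and remains so if its updates are multiplied by smooth positive functions of the weight.

### No settling local rule learns all sources

**Theorem 1.** *Let $K\ge3$, and fix the binary code with any $r\in(0,1)$ and $m\ge2K-1$, or the Poisson code with any $s$ and $m$. The set $\Omega$ of sources with pairwise distinct causes and $\mathcal D<0$ is open and nonempty.*

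*For every settling local rule, Lebesgue-almost every source in $\Omega$, and every initial state, the following event has probability zero: the state converges to a limit at which $q$ is the posterior, up to a relabeling of the neurons. For SEM this holds for every source in $\Omega$.*

The set $\Omega$ does not depend on the rule. An exceptional null set is unavoidable, since a rule could have one source built in.

The reason for this generality is that the statistics seen by a single synapse are always compatible with some source, even when the circuit as a whole is slightly misadjusted. A rule that is correct for all nearby sources must therefore have the same steady-state response to perturbations as SEM.

### The sign of the feedback for similar causes

A neuron that fires preferentially on inputs with many spikes acquires larger weights overall. On a typical input, this acts like an increased prior, which in turn changes the inputs on which the neuron fires. This loop is absent when $N$ is constant. We now compute its effect for *line sources*

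$$\theta_{kj}=\varepsilon a_k,\qquad a_1,\dots,a_K\text{ distinct}.$$

Let $\kappa_j$ be the cumulants of $\sum_k\pi_k\delta_{a_k}$. For $b\in\mathbb R^K$, let $P_b$ be the polynomial of degree less than $2K$ with $P_b(a_k)=b_k$ and $P_b'(a_k)=0$. Define an operator $\mathcal C$ and a $K\times K$ matrix $\mathcal M$ by

$$\mathcal CP=\sum_{j\ge2}\frac{\kappa_j}{(j-1)!}P^{(j)},\qquad(\mathcal Mb)_k=-(\mathcal CP_b)(a_k).$$

**Theorem 2.** *Let $K\ge2$ and*

$$\mathcal D_0=\det\big((1-\phi)I+\phi(\mathbf 1\pi^{\mathsf T}+\mathcal M)\big).$$

*If $\mathcal D_0\ne0$, then $\mathcal D$ has the sign of $\mathcal D_0$ for all sufficiently small $\varepsilon>0$. For three equally likely causes,*

$$\mathcal D_0=(1-\phi)^2-\frac{2(1+12\tau)\phi(1-\phi)+80(1+\tau)\phi^2}{1-\tau},\qquad\tau=\frac{2\kappa_3^2}{\kappa_2^3}\in[0,1).\tag{3}$$

The code enters $\mathcal D_0$ only through its Fano factor. For Poisson input, Eq. (3) is negative for every spacing of the causes. For $a=(0,h,1)$ and $h\to0$ we have $\tau\to1$, so Eq. (3) becomes negative for every fixed $r>0$.

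### Example 1: Three evenly spaced causes

For $\pi_k=1/3$ and $a=(-1,0,1)$, Eq. (3) gives $\mathcal D_0=(1-11\phi)(1+7\phi)$. Its change of sign is the exact stability boundary.

**Theorem 3.** *Consider this source under SEM. Fix the code, and let $\varepsilon>0$ be sufficiently small. In the binary code with $m\ge5$, the Bayesian weights are stable if $r<1/11$ and unstable if $r>1/11$. In the Poisson code they are unstable.*

For comparison, the first simulation in [1] uses 25 Hz inputs and a 40 ms window, which is empty with probability $e^{-1}\approx0.37$.

### Example 2: No nearby equilibrium replaces the Bayesian one

An instability would matter little if an almost correct equilibrium lay next to it. We exclude this for the source of Example 1 in the Poisson code with $m=1$, a circuit with two inputs and three outputs. Write its weights as

$$w_{k0}=\log\hat\pi_k,\qquad w_{k\pm}=\beta_k+\log\frac{s(1\pm\varepsilon\hat a_k)}2 .$$

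**Theorem 4.** *Take a sequence of SEM equilibria with $\varepsilon\to0$, none of them a relabeling of $\mathbf w^*$. Suppose that the $\hat\pi_k$ have positive limits and the $\hat a_k$ have finite, distinct limits. Then, up to relabeling and reflection, the limits of the $\hat a_k$ are the roots of $x^3-\sqrt3x^2-x+2/\sqrt3$, and*

$$\lim\hat a\approx(-0.883,\ 0.674,\ 1.941),\qquad\lim\hat\pi\approx(0.449,\ 0.531,\ 0.020).$$

Thus the only nondegenerate candidates give one neuron a prior of about $2\%$ instead of $1/3$. We make no claim about their existence or stability.

### The role of the total input activity

Keep the intrinsic plasticity of Eq. (1), but scale synaptic depression by the total input:

$$\Delta w_{ki}=z_k\big(y_ie^{-w_{ki}}-N/\bar N\big).\tag{4}$$

This is an online form of EM for multinomial mixtures [14]. It needs no knowledge of the groups, and it equals SEM when $N$ is constant.

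**Theorem 5.** *Under the assumptions on $K$ and the code in Theorem 1, the Bayesian weights are a stable equilibrium of Eq. (4) for almost every source, including every source in $\Omega$.*

The obstruction of Theorem 1 therefore disappears once the synapses share a single number.

## Discussion

We have shown that constant input activity is more than a technical assumption in the theory of SEM. With missing values or Poisson counts, the circuit can still represent the posterior exactly. However, for three or more causes, every settling local rule fails to converge to it on almost all of an open set of sources.

The results have several limits. The sources we construct have similar causes, and we give no explicit bound on $\varepsilon$ or on the time needed to leave the equilibrium. Theorem 1 concerns exact convergence with as many neurons as causes. It does not cover voltage-dependent plasticity, data-dependent schedules $\eta_t$, or rules that exploit correlations between successive samples. For two causes the definition gives $\mathcal D_0=1-\phi+12\pi_1\pi_2\phi>0$, so our construction does not apply. Whether two causes can ever be unstable remains open.

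### Prior related work

The closest work is [1] and its extension by Habenschuss, Bill and Nessler [2], in which homeostasis absorbs the normalization terms of the likelihood. Homeostasis prescribes the firing probabilities, so it yields the true posterior only if the true priors equal the prescribed values. Keck, Savin and Lücke [3] combine normalized input with synaptic scaling. Monk, Savin and Lücke [4] let intrinsic plasticity learn stimulus intensities. Poisson population codes are studied in [5], and the usefulness of input or weight normalization is noted in [6].

Equilibria or convergence of other Hebbian rules are analyzed in [7,8], and limits of local learning in deep supervised networks in [9]. We know of no earlier result that the true model can be unstable for SEM, or that such an instability is forced by locality.

Several of our tools are borrowed. The sign of a steady-state gain determinant is a classical obstruction in decentralized control [10]. The use of $2K-1$ moments and of polynomial interpolation is familiar from the theory of finite mixtures [11,12]. Scaling by the total input, as in Eq. (4), goes back in spirit to Rumelhart and Zipser [13]. Avoidance of unstable equilibria by stochastic algorithms is due to Pemantle [15] and others, and we use the version in [16].

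### Testable predictions of the model

Within the model, stability depends on the variability of the input counts even when their mean carries no information about the stimulus. For the causes of Example 1, raising the probability of missing values past $1/11$ makes a correctly trained circuit lose stability, although the stimulus statistics are unchanged. Making depression proportional to the total input activity removes this effect.

## Methods

### Linearization at the Bayesian weights

Use coordinates $(\alpha,\beta,\vartheta)$ defined by

$$w_{k0}=\log\pi_k+\alpha_k,\qquad w_{k,j\pm}=\beta_{kj}+\log\frac{s\,(1\pm(\theta_{kj}+\vartheta_{kj}))}{2}.$$

To first order, the potentials change by

$$\delta u_k=\alpha_k+\sum_j(\beta_{kj}N_j+\vartheta_{kj}\sigma_{kj}),\qquad\sigma_{kj}=\frac{y_{j+}-y_{j-}-\theta_{kj}N_j}{1-\theta_{kj}^2}.$$

Put $f=\sum_kq_k\delta u_k$, so that $\delta q_k=q_k(\delta u_k-f)$. Let $E_k$ denote expectation given cause $k$. At $\mathbf w^*$ we have $E[q_k\,\cdot\,]=\pi_kE_k[\,\cdot\,]$. Under $E_k$, the functions $1$, $N_j-s$ and $\sigma_{kj}$ are orthogonal, with second moments $1$, $\phi s$ and $s/(1-\theta_{kj}^2)$.

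The coordinates $(\alpha',\beta',\vartheta')$ of $\Psi(\mathbf w)$ satisfy

$$\pi_ke^{\alpha_k'}=Eq_k,\qquad se^{\beta'_{kj}}=\frac{E[q_kN_j]}{Eq_k},\qquad\theta_{kj}+\vartheta'_{kj}=\frac{E[q_k(y_{j+}-y_{j-})]}{E[q_kN_j]}.$$

Differentiating gives the map $I-D\Psi$:

$$\begin{aligned}\alpha_k-\alpha_k'&=E_kf-s\textstyle\sum_j\beta_{kj},\\ \beta_{kj}-\beta'_{kj}&=(1-\phi)\beta_{kj}+E_k[(N_j-s)f]/s,\\ \vartheta_{kj}-\vartheta'_{kj}&=(1-\theta_{kj}^2)\,E_k[\sigma_{kj}f]/s.\end{aligned}\tag{5}$$

The Jacobian of SEM is $-(I-D\Psi)$ with the synaptic rows of neuron $k$ multiplied by $\pi_k$. All derivatives of $q$ are bounded by polynomials in $N$. Hence $S$ is smooth and $\mathcal D$ is continuous in the source.

In the Poisson code with distinct causes,

$$f\equiv0\ \Longrightarrow\ (\alpha,\beta,\vartheta)=0.\tag{6}$$

Indeed, $f\equiv0$ means $\sum_k\pi_k\,\delta u_k(\mathbf y)\prod_i\mu_{ki}^{y_i}=0$ on $\mathbb N^{2m}$, and distinct exponentials are linearly independent over the polynomials.

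### Reduction to symmetric perturbations

For a line source, $D\Psi$ commutes with permutations of the groups. It therefore preserves two complementary subspaces. On the *symmetric* subspace, $\beta_{kj}$ and $\vartheta_{kj}$ do not depend on $j$. On the *zero-sum* subspace, $\alpha=0$ and $\sum_j\beta_{kj}=\sum_j\vartheta_{kj}=0$. Write $\theta_k=\varepsilon a_k$.

**The zero-sum subspace.** Here Eq. (5) gives

$$s\sum_{k,j}\pi_k\Big[\beta_{kj}(\beta_{kj}-\beta'_{kj})+\frac{\vartheta_{kj}(\vartheta_{kj}-\vartheta'_{kj})}{1-\theta_k^2}\Big]=s(1-\phi)\sum_{k,j}\pi_k\beta_{kj}^2+Ef^2.\tag{7}$$

The right side is positive definite. In the Poisson code this follows from Eq. (6).

In the binary code, suppose that it vanishes. Then $\beta=0$ and $f\equiv0$. On inputs without missing values, with signs $X_j=y_{j+}-y_{j-}$, this says

$$\sum_k\pi_k\sum_j\vartheta_{kj}X_j\prod_{l\ne j}(1+\theta_kX_l)=0.$$

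Comparing coefficients gives $\sum_{j\in J}\sum_k\pi_k\theta_k^{d-1}\vartheta_{kj}=0$ for every set $J$ of size $d$. For $1\le d\le m-1$, each inner sum must therefore vanish. Since $m-1\ge K$, the Vandermonde determinant gives $\vartheta=0$.

Thus all eigenvalues of $I-D\Psi$ on this subspace have positive real part, and they contribute a positive factor to $\mathcal D$.

**The symmetric subspace.** List the $N$ input spikes in random order, with signs $X_1,\dots,X_N\in\{\pm1\}$. Let $E_0$ denote expectation with the given law of $N$ and independent uniform signs. Let $e_d$ be the $d$-th elementary symmetric polynomial in the signs, and put

$$L_x=\prod_{l=1}^N(1+\varepsilon xX_l)=\sum_d\varepsilon^dx^de_d,\qquad g=\sum_k\pi_kL_{a_k}.$$

Then $E_k[\,\cdot\,]=E_0[L_{a_k}\,\cdot\,]$ and $q_k=\pi_kL_{a_k}/g$. With $L'_x=\partial_xL_x$, define

$$U_k(f)=E_0[L_{a_k}f],\qquad U_k'(f)=E_0[L'_{a_k}f],\qquad V_k(f)=E_0[(N-\bar N)L_{a_k}f].$$

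Set $\beta_{kj}=b_k/\bar N$ and $\vartheta_{kj}=\varepsilon v_k$. Eq. (5) becomes

$$\alpha-\alpha'=U-b,\qquad b-b'=(1-\phi)b+V,\qquad v_k-v_k'=\frac{1-\theta_k^2}{\varepsilon^2\bar N}U_k'.\tag{8}$$

Here $f=f_1+f_2$, where

$$f_1=\frac1g\sum_k\pi_k\big((\alpha_k+b_k)L_{a_k}+v_kL'_{a_k}\big),\qquad f_2=\frac{N-\bar N}{\bar N}\sum_kq_kb_k .$$

### The polynomial limit

Let $x_0,\dots,x_{2K-1}$ be real nodes, with repetitions allowed. Let $G_d$ be $\varepsilon^{-d}$ times the divided difference of $x\mapsto L_x$ at $x_0,\dots,x_d$.

**Lemma.** *For $\gamma\in\mathbb R^{2K}$ put*

$$f=\frac1g\sum_{d<2K}\gamma_d\,\varepsilon^{-d}G_d,\qquad p_d=\varepsilon^dE_0[e_df],\qquad P(x)=\sum_{d<2K}p_dx^d.$$

*The following hold as $\varepsilon\to0$, uniformly in $\pi$ and for bounded $a_k$ and $x_d$.*

*(i) The matrix of $\gamma\mapsto p$ is, up to $O(\varepsilon)$, a bounded upper triangular matrix with diagonal entries $E\binom Nd>0$. In particular, $|p|$ and $|\gamma|$ are comparable.*

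*(ii) Up to errors $O(\varepsilon|\gamma|)$,*

$$U_k=P(a_k),\qquad U_k'=P'(a_k),\qquad V_k=\phi\big[(a_k-\kappa_1)P'(a_k)-\mathcal CP(a_k)\big].$$

**Proof.** Call a function $\Phi(\varepsilon;X_1,\dots,X_N)$ *graded* if it has two properties. It is smooth in $\varepsilon$ on a fixed interval around $0$, with $j$-th derivative bounded by $C_j^{N+1}$. Its $j$-th Taylor coefficient at $0$, written as a multilinear polynomial in the signs, has degree at most $j$. Such bounds are integrable in both codes.

The *symbol* of $\Phi$ is the sum over $j$ of the degree-$j$ part of the $j$-th coefficient. Products of graded functions are graded, and their symbols multiply according to the rule $X_l^2=0$. In this algebra, $\zeta=\sum_lX_l$ satisfies $\zeta^d=d!\,e_d$. So $L_x$ has symbol $e^{x\zeta}$, and $g$ has symbol $M(\zeta)=\sum_k\pi_ke^{a_k\zeta}$. Since $g\ge2^{-N}$ for small $\varepsilon$, the function $1/g$ is graded, with symbol $1/M(\zeta)$.

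The expansion of $L_x$ shows that $G_d$ is a combination of the $e_j$ with $j\ge d$, and that $|G_d-e_d|\le\varepsilon C^{N+1}$. Given $N$, it is therefore orthogonal to all polynomials of degree less than $d$. Taylor's formula for $\Phi/g$ now yields

$$E_0[\Phi G_d/g]=\begin{cases}O(\varepsilon^d)&\text{if $\Phi$ is graded},\\O(\varepsilon^{d+1})&\text{if also its symbol vanishes in degrees $\le d$}.\end{cases}\tag{9}$$

The matrix in (i) has entries $\varepsilon^{d-d'}E_0[e_dG_{d'}/g]$. They are bounded by Eq. (9), because $\varepsilon^de_d$ is graded. They are $O(\varepsilon)$ for $d>d'$, and $E\binom Nd+O(\varepsilon)$ for $d=d'$. The diagonal is positive because $N=2K-1$ has positive probability. This proves (i).

Suppose that $\Phi$ has symbol $\sum_dc_d\zeta^d/d!$, with $c_d$ independent of $N$. Applying Eq. (9) to $\Phi-\sum_{d<2K}c_d\varepsilon^de_d$ gives

$$E_0[\Phi f]=\sum_{d<2K}c_dp_d+O(\varepsilon|\gamma|).\tag{10}$$

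For the symbol $\zeta^je^{x\zeta}$, the sum equals $P^{(j)}(x)$. This proves the formulas for $U$ and $U'$.

For $V$ we use the identity

$$\operatorname{Cov}(N,\psi(N))=\phi\,E\big[N(\psi(N)-\psi(N-1))\big],$$

which holds for binomial and Poisson $N$. Take $\psi(n)=E_0[(gf)\,Q\mid N=n]$ with $Q=L_{a_k}/g$, so that the left side is $V_k$.

The function $gf$ is a combination of the $e_j$ with coefficients independent of $N$. Averaging it over one sign therefore gives the same function of the remaining signs. Writing $Q^{(l)}$ for $Q$ with the $l$-th spike deleted, we obtain $\psi(n-1)=E_0[(gf)\,Q^{(l)}\mid N=n]$. Hence

$$V_k=\phi\,E_0[\Phi_kf],\qquad\Phi_k=g\sum_{l=1}^N\big(Q-Q^{(l)}\big).$$

Deleting spike $l$ replaces $\zeta$ by $\zeta-X_l$ in the symbol. Since $X_l^2=0$, the graded function $\Phi_k$ has symbol

$$M(\zeta)\,\zeta\frac{d}{d\zeta}\frac{e^{a_k\zeta}}{M(\zeta)}=e^{a_k\zeta}\Big(a_k\zeta-\sum_{j\ge1}\frac{\kappa_j\zeta^j}{(j-1)!}\Big).$$

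Eq. (10) completes the proof. ∎

### Details to The sign of the feedback for similar causes

**Proof of Theorem 2.** Choose the nodes $a_1,a_1,\dots,a_K,a_K$. The $G_d$ then span the same space as the $2K$ functions $L_{a_k},L'_{a_k}$. They are linearly independent on $\{N=2K-1\}$, since $G_d$ is $e_d$ plus terms of higher degree.

Put $c=U(f_1)$ and $c'=U'(f_1)$. The map $(\alpha+b,v)\mapsto(c,c')$ is the Gram matrix of the $L_{a_k},L'_{a_k}$ for the weight $1/g$, multiplied by $\operatorname{diag}(\pi,\pi)$. Its determinant is positive. So we may use $(c,c',b)$ as input variables in Eq. (8), and drop the positive factors in front of $U'_k$, without changing the sign of the determinant.

Apply the Lemma to $f_1$. Hermite interpolation at the $a_k$ is invertible, so $|\gamma|=O(|c|+|c'|)$. Moreover, for a fixed matrix $\mathcal M'$,

$$V(f_1)=\phi(\mathcal Mc+\mathcal M'c')+O\big(\varepsilon(|c|+|c'|)\big).\tag{11}$$

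At $\varepsilon=0$ we have $q_k=\pi_k$, $L_x=1$ and $L'_x=0$. Hence

$$U(f_2),\ U'(f_2)=O(\varepsilon|b|),\qquad V(f_2)=\phi(\pi\cdot b)\mathbf 1+O(\varepsilon|b|).\tag{12}$$

The transformed map therefore converges to

$$(c,c',b)\mapsto\big(c-b,\ c',\ (1-\phi)b+\phi(\pi\cdot b)\mathbf 1+\phi\mathcal Mc+\phi\mathcal M'c'\big).$$

Its determinant is $\mathcal D_0$, as one sees by using $c-b$ as the first variable. The zero-sum subspace contributes a positive factor, so the first claim follows.

Now take three equal priors. The matrix $\mathcal M$ is unchanged by affine transformations of the $a_k$. We may thus assume that they are the roots of $\omega=x^3-x-\chi$. Then

$$\kappa_2=\tfrac23,\qquad\kappa_3=\chi,\qquad\kappa_4=-\tfrac23,\qquad\tau=\tfrac{27}4\chi^2,$$

and $\tau<1$ because the roots are real and distinct.

Since $\mathcal M\mathbf 1=0$, the vector $\mathbf 1$ contributes the factor $1$ to $\mathcal D_0$. We can therefore compute modulo $\omega$ and constants. The polynomials $P_b$ are spanned, modulo constants, by the solutions of $P'=x\omega$ and $P'=\omega$. Reduction gives:

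| $P'$ | $-P$ | $\mathcal CP$ |
|---|---|---|
| $x\omega$ | $\frac2{15}x+\frac{3\chi}{10}x^2$ | $-\frac43x+6\chi x^2$ |
| $\omega$ | $\frac{3\chi}4x+\frac14x^2$ | $3\chi x+2x^2$ |

Let $H_1$ and $H_2$ be the $2\times2$ coefficient matrices of the last two columns. Then $\mathcal D_0=\det((1-\phi)H_1+\phi H_2)/\det H_1$. The numerator is

$$\frac{1-\tau}{30}(1-\phi)^2-\frac{1+12\tau}{15}\phi(1-\phi)-\frac{8(1+\tau)}3\phi^2,$$

and $\det H_1=(1-\tau)/30$. This proves Eq. (3). ∎

### Details to No settling local rule learns all sources

We prove Theorem 1 in four steps.

**The set $\Omega$ is open and nonempty.** Openness follows from continuity. By Theorem 2 it suffices to find $\mathcal D_0<0$, and Eq. (3) does so for $K=3$.

Given such a configuration with $K$ causes, add a cause at a large position $R$, at first with prior zero. The cumulants do not change. Put $\omega=\prod_{k\le K}(x-a_k)$.

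Each old interpolation basis polynomial is modified by a term $\omega^2(c_0+c_1(x-R))$, where $c_0=O(R^{-1})$ and $c_1=O(R^{-2})$. Hence the old block of the matrix defining $\mathcal D_0$ converges to its former value, and the off-diagonal entries of the new row are $O(R^{2K-3})$.

The new basis polynomial is

$$H(x)=\frac{\omega(x)^2}{\omega(R)^2}\Big(1-2\frac{\omega'(R)}{\omega(R)}(x-R)\Big).$$

Its coefficients are $O(R^{-2K})$, and so are the off-diagonal entries of the new column. Also, $H(Rx)=x^{2K}(2K+1-2Kx)+O(R^{-1})$ coefficientwise. This gives $-\mathcal CH(R)=2K(2K+1)\kappa_2R^{-2}+O(R^{-3})$. The Schur complement of the old block is therefore

$$1-\phi+2K(2K+1)\phi\kappa_2R^{-2}+O(R^{-3}),$$

which is positive for large $R$. So $\mathcal D_0$ stays negative. By continuity, it remains negative when the new prior is small and positive. Induction covers all $K\ge3$.

**Locality fixes the steady-state response.** Let $\mathcal S$ be the affine space of statistics with $\sum_kS_{k0}=1$. Let $\mathcal O\subset\mathcal S$ be the open set on which $S_{k0}>0$ and $0<S_{ki}<sS_{k0}$ for $i\ge1$.

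For $S\in\mathcal O$ and each single $i$, the numbers $(S_{k0},S_{ki})_k$ are those of some source. The rest states $\xi(S)$ of a settling rule thus exist on all of $\mathcal O$. They are $C^2$ by uniqueness and the implicit function theorem. Put $\widehat W(S)=W(\xi(S))$ and

$$\mathrm{err}_{ki}=(\widehat W_{ki}-\widehat W_{1i})-(\Lambda_{ki}-\Lambda_{1i}).$$

The support of $\mathbf y$ contains $0$ and all unit vectors. So $q$ determines, and is determined by, the differences $w_{ki}-w_{1i}$. For a source with statistics $S^*$, the state $\xi(S^*)$ therefore yields the posterior exactly when $\mathrm{err}(S^*)=0$.

Regard each $\mathrm{err}_{ki}$ as a function of $(\pi,\theta)$. Discard the sources at which one of these functions vanishes with nonzero gradient, together with their relabelings. They lie on finitely many $C^1$ hypersurfaces and form a null set. For SEM, $\mathrm{err}\equiv0$ and nothing is discarded.

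Consider a remaining source with $\mathrm{err}(S^*)=0$. All derivatives of $\mathrm{err}$ with respect to $(\pi,\theta)$ vanish there. For $i$ in group $j$, the function $\mathrm{err}_{ki}$ depends on $S$ only through $(S_{l0},S_{li})_l$. These variables are related to $(\pi_l,\theta_{lj})_l$ by a diffeomorphism. Likewise, $\mathrm{err}_{k0}$ depends only on $\pi$. Hence $D\,\mathrm{err}(S^*)=0$ in *all* directions of $\mathcal S$, including those that correspond to no source.

The map $S(\mathbf w)$ depends only on weight differences. So $DS$ is the same at $\widehat W(S^*)$ and at $\mathbf w^*$, and

$$DS\,D\widehat W=DS\,D\Lambda.\tag{13}$$

**Instability.** The mean dynamics are $\dot\xi=F(\xi,S(W(\xi)))$. Their Jacobian at $\xi(S^*)$ is $J=F_\xi+F_S\,DS\,DW$, where $F_S$ acts on the tangent space of $\mathcal S$. Implicit differentiation gives $D\widehat W=-DW\,F_\xi^{-1}F_S$. Using Eq. (13) and the identity $\det(I-XY)=\det(I-YX)$, we get

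$$\det(-J)=\det(-F_\xi)\det(I-DS\,D\widehat W)=\det(-F_\xi)\,\mathcal D .$$

The rule is settling, so $\det(-F_\xi)>0$. On $\Omega$, the monic polynomial $\det(\lambda I-J)$ is thus negative at $0$. Hence $J$ has a real eigenvalue $\lambda>0$.

**Non-convergence.** We use the following case of [16, Theorem 2.2.4]. Let

$$\xi^{(t+1)}=\xi^{(t)}+\eta_t\big(h(\xi^{(t)})+\nu_t\big),$$

where $\nu_t$ are martingale differences. Let $h$ be $C^2$ near an unstable equilibrium $\xi^*$. Let $\nu^+_t$ be the spectral component of $\nu_t$ for the eigenvalues of $Dh(\xi^*)$ with positive real part. Suppose that, on the event $\{\xi^{(t)}\to\xi^*\}$:

- the conditional second moments of $\nu_t^+$ have a positive lower limit;
- the conditional fourth moments of $\nu_t$ are bounded;
- $\sum_{t>T}\eta_t^2|\nu_t|^2=o\big((\sum_{t>T}\eta_t^2)^{1/2}\big)$.

Then this event has probability zero.

In our case, $\nu_t=F_S(\xi^{(t)})(\widehat S-S)$, where $\widehat S=(z_ky_i)$ and $S$ is its conditional mean. Whenever the state converges, the conditional fourth moments of $\nu_t$ are bounded. Then $\sum\eta_t^2|\nu_t|^4<\infty$ almost surely, and the third condition follows from the Cauchy–Schwarz inequality.

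On the same event, $\sum\eta_t\nu_t$ converges almost surely. Since $\sum\eta_t=\infty$, the limit is a zero of the mean drift. If this limit yields the posterior, its firing statistics are $S^*$. It then equals $\xi(S^*)$, and $\mathrm{err}(S^*)=0$, so it is unstable by the previous step.

It remains to check the first condition. Let $\ell$ be a left eigenvector of $J$ for $\lambda$. Then $\ell F_S\ne0$ on the tangent space of $\mathcal S$, since otherwise $\ell F_\xi=\lambda\ell$, contrary to the settling property. The values of $\widehat S$ affinely span $\mathcal S$. So $\ell\nu_t$ has positive variance at $\xi(S^*)$, and by continuity this variance is bounded below nearby. As $\ell\nu_t=\ell\nu_t^+$, the first condition holds. A union over the $K!$ labelings completes the proof. ∎

### Details to Example 1

**Proof of Theorem 3.** For $\phi>1/11$, Theorem 2 gives $\mathcal D<0$, and the instability follows as above.

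Let $\phi=r<1/11$. On the zero-sum subspace the Jacobian is $-(I-D\Psi)/3$, which is stable by Eq. (7). On the symmetric subspace, Eq. (8) gives the eigenvalue equations

$$\lambda\alpha=b-U,\qquad3\lambda b=-sb-V,\qquad3\lambda v_k=-\frac{1-\theta_k^2}{\varepsilon^2\bar N}U_k'.\tag{14}$$

Suppose that these have nonzero complex solutions with $\operatorname{Re}\lambda\ge0$ along a sequence $\varepsilon\to0$.

In the coordinates $(\alpha,b,\vartheta)$, the Jacobian is continuous at $\varepsilon=0$. There it is

$$\dot\alpha=b-\big(\pi\cdot(\alpha+b)\big)\mathbf 1,\qquad3\dot b=-sb-r(\pi\cdot b)\mathbf 1,\qquad3\dot\vartheta=-(\pi\cdot\vartheta)\mathbf 1.$$

Its eigenvalues are real and nonpositive, so $\lambda\to0$.

With inner products conjugate-linear in the first argument, the definition of $f$ gives

$$3E|f|^2=\langle\alpha+b,U\rangle+\langle b,V\rangle/\bar N+\langle v,U'\rangle .$$

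Multiply by $\bar\lambda$, take real parts and insert Eq. (14). The left side is nonnegative, and the middle term becomes $-(s\operatorname{Re}\lambda+3|\lambda|^2)|b|^2/\bar N\le0$. Therefore

$$|U|^2+\sum_k\frac{1-\theta_k^2}{3\varepsilon^2\bar N}|U_k'|^2\le\operatorname{Re}\langle(1+\lambda)b,U\rangle.\tag{15}$$

If $b=0$, then $U=U'=0$. The invertibility of the Gram matrix then gives $\alpha=v=0$, which is excluded. So normalize $|b|=1$. By Eq. (15), $U$ is bounded and $U'\to0$. Along a subsequence, Eqs. (11), (12), (14) and (15) give limits with

$$sb+r(\pi\cdot b)\mathbf 1+r\mathcal MU=0,\qquad|U|^2\le\operatorname{Re}\langle b,U\rangle.$$

Apply $\mathcal CP=\frac23P''-\frac19P''''$ to the polynomials $1$, $(5x^3-3x^5)/2$ and $6x^2-3x^4-2$. This shows that $\mathcal M$ has the orthogonal eigenvectors $(1,1,1)$, $(-1,0,1)$, $(1,-2,1)$, with eigenvalues $0$, $-10$, $8$. It follows that $\pi\cdot b=0$ and $b=-(r/s)\mathcal MU$. Thus $U\ne0$ and $|U|^2\le(10r/s)|U|^2$. This contradicts $r<1/11$. ∎

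### Details to Example 2

**Proof of Theorem 4.** In this section $\pi$ and $a$ denote the *learned* parameters, and $g$, $\kappa_j$, $U$, $U'$, $V$ are formed from them. The true input has density $g^*=(L_{-1}+L_0+L_1)/3$ with respect to $E_0$. Put $g_\beta=\sum_k\pi_ke^{\beta_kN}L_{a_k}$, so that $q_k=\pi_ke^{\beta_kN}L_{a_k}/g_\beta$. The equilibrium equations are

$$Eq_k=\pi_k,\qquad E[q_k(N-s)]=\pi_ks(e^{\beta_k}-1),\qquad E[q_kL'_{a_k}/L_{a_k}]=0.\tag{16}$$

Summing over $k$ gives $\sum_k\pi_k=\sum_k\pi_ke^{\beta_k}=1$.

First we show that $\beta\to0$. Along a subsequence, $e^{\beta_k}\to t_k\in[0,\infty)$. Dominated convergence gives $E[t_k^N/\sum_l\pi_lt_l^N]=1$ for all $k$. For a fixed denominator, this expression is strictly increasing in $t_k$. So all $t_k$ are equal, and hence equal to $1$. It follows also that $\pi\cdot\beta=O(|\beta|^2)$.

Next put $f=(g^*-g)/g$. Take the three learned and the three true positions as the nodes $x_0,\dots,x_5$. Let $T$ be the true mixing measure minus the learned one. Newton's interpolation formula puts $f$ in the form of the Lemma, with

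$$\gamma_d=\varepsilon^{2d}\int\prod_{i<d}(x-x_i)\,dT(x).\tag{17}$$

Let $\Gamma_k=e^{\beta_kN}g/g_\beta-1$. For any function $Y$ of the input,

$$E[q_kY]/\pi_k=E_0[L_{a_k}Y(1+f)(1+\Gamma_k)].$$

If $\beta\ne0$, then $\Gamma_k/|\beta|$ is graded with uniform bounds. For the three functions $Y$ in Eq. (16), the cross terms containing $f\Gamma_k$ are therefore $O(|\beta||\gamma|)$ by Eq. (9). Moreover,

$$\Gamma_k=N\beta_k+O\big((\varepsilon+|\beta|)\,|\beta|\,C^{N+1}\big).$$

Since $\operatorname{Var}N=s$, Eq. (16) now shows that

$$U_k+s\beta_k,\qquad V_k,\qquad U_k'\qquad\text{are all }o(|\beta|+|\gamma|).$$

In particular, $|\beta|=O(|\gamma|)$. We have $\gamma\ne0$ for small $\varepsilon$, since otherwise $\beta=0$ and $T=0$, which is the Bayesian equilibrium.

By the Lemma, $P/|\gamma|$ converges along a subsequence to a nonzero polynomial $P_\infty$ of degree at most five. At the limiting parameters,

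$$P_\infty'(a_k)=0,\qquad\mathcal CP_\infty(a_k)=0,\qquad\sum_k\pi_kP_\infty(a_k)=0.$$

So $P_\infty$ is not constant, and $\omega=\prod_k(x-a_k)$ divides $P_\infty'$. If $P_\infty$ had degree four, $\mathcal CP_\infty$ would be a nonzero quadratic with three roots. Hence its degree is five.

Part (i) of the Lemma then gives $|\gamma|=O(|\gamma_5|)=O(\varepsilon^{10})$. By Eq. (17), the moments of $T$ up to order four tend to zero. The limiting learned measure therefore has moments $0,\frac23,0,\frac23$ of orders one to four.

Both $\omega$ and $x\omega$ integrate to zero against this measure, so $\omega=x^3-x-c(x^2-\frac23)$ for some $c$. Modulo $\omega$ and constants,

$$\mathcal CP=2x^2-\tfrac{4c}3x\quad\text{for }P'=\omega,\qquad\mathcal CP=\tfrac{2c}3x^2-\tfrac43x\quad\text{for }P'=x\omega.$$

These two polynomials must be linearly dependent, which means $c^2=3$. The roots of $\omega$ are the positions, and the moments of orders zero to two determine the priors. ∎

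### Details to The role of the total input activity

**Proof of Theorem 5.** In the coordinates $\hat\pi_k=e^{w_{k0}}$ and $\hat\mu_{ki}=e^{w_{ki}}$, the mean dynamics are

$$\dot{\hat\pi}_k=Eq_k-\hat\pi_k,\qquad\dot{\hat\mu}_{ki}=E[q_ky_i]-\hat\mu_{ki}E[q_kN]/\bar N .$$

The Bayesian weights are an equilibrium. The deviations $\sum_k\hat\pi_k-1$ and $\sum_i\hat\mu_{ki}-\bar N$ decay at the positive rates $1$ and $E[q_kN]/\bar N$. It thus suffices to treat the invariant affine set $\mathcal H$ on which they vanish.

On $\mathcal H$, the vector field is the gradient of

$$\mathcal L=E\log\sum_k\hat\pi_k\prod_i\hat\mu_{ki}^{y_i},$$

multiplied by the blocks $\operatorname{diag}\hat\pi-\hat\pi\hat\pi^{\mathsf T}$ and $\operatorname{diag}\hat\mu_k-\hat\mu_k\hat\mu_k^{\mathsf T}/\bar N$. These blocks are positive definite on the tangent space of $\mathcal H$ and vanish on its orthogonal complement. So the equilibrium is stable if the Hessian of $\mathcal L|_{\mathcal H}$ is negative definite.

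Let $\hat p(\mathbf y)=Z^{-1}\rho(\mathbf y)\sum_k\hat\pi_k\prod_i\hat\mu_{ki}^{y_i}$, where $Z$ normalizes. Then

$$\mathcal L-\mathcal L(\mathbf w^*)=\log Z-\mathrm{KL}(p\,\|\,\hat p).$$

On $\mathcal H$ we have $Z=1$ in the Poisson code, and $Z=\sum_k\hat\pi_k\prod_j(r+\hat\mu_{k,j+}+\hat\mu_{k,j-})$ in the binary code. A tangent direction $(\alpha,\beta,\vartheta)$ has $\sum_j\beta_{kj}=0$, and the second derivative of $\mathcal L$ in this direction is

$$-s(1-\phi)\sum_{k,j}\pi_k\beta_{kj}^2-Ef^2 .$$

In the Poisson code this is negative definite for distinct causes, by Eq. (6).

In the binary code, a null direction has $\beta=0$ and $f\equiv0$. By Eq. (5) it lies in the kernel of $I-D\Psi$. So the equilibrium is stable whenever $\mathcal D\ne0$, and in particular on $\Omega$. In this code $\mathcal D$ is a rational function of the source that is not identically zero. Its zero set therefore has measure zero. ∎
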